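\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\dnorm}{\mathcal{N}}
\newcommand{\bstau}{\boldsymbol{\tau}}
\newcommand{\htaur}{\boldsymbol{\hat\tau}_r}
\newcommand{\htauo}{\boldsymbol{\hat\tau}_o}
\newcommand{\bskap}{\boldsymbol{\kappa}}
\newcommand{\bsSig}{\boldsymbol{\Sigma}}
\newcommand{\bsDel}{\boldsymbol{\Delta}}
\newcommand{\bsA}{\boldsymbol{A}}
\newcommand{\bsD}{\boldsymbol{D}}
\newcommand{\ident}{\boldsymbol{I}}
\newcommand{\bsb}{\boldsymbol{b}}
\newcommand{\bse}{\boldsymbol{e}}
\newcommand{\bsh}{\boldsymbol{h}}
\newcommand{\bsp}{\boldsymbol{p}}
\newcommand{\bsq}{\boldsymbol{q}}
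\newcommand{\bsu}{\boldsymbol{u}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Asymptotic Optimality for Shrinkage Between
Observational and Experimental Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\tableofcontents

\section{Introduction}

A randomized trial and an observational database often bear on the same causal
effects, and they err in different ways. The trial is unbiased, but it becomes
noisy once it is split into strata. The database is large, but confounding may
bias it by an unknown amount. A natural compromise is to move the experimental
estimate toward the observational one, and to let the data decide how far.

\citet{rbob}, hereafter RBOB, propose such an estimator, $\bskap_{1+}$. Their
main theorem (Theorem 2 in the arXiv version, whose numbering we follow) says
that, as the number of strata $K$ grows, no estimator using a common shrinkage
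factor has smaller risk. They assume three moment conditions and show that an
unbiased risk estimate approximates the loss uniformly over factors in $[0,1]$.
To do so they pass to monotone sequences of factors, reduce to partial sums by a
lemma of \citet{li1986}, and apply a martingale maximal inequality.

This note does three things. First, we prove the theorem from one orthogonal
projection and two variance calculations. The proof uses no risk estimate,
integration by parts or uniform convergence, and it cites no outside result.
Second, we get a stronger conclusion from that proof. It holds at every $K$,
allows the competing factor to be any real-valued function of the data, and
drops both conditions on the observational study. Third, we give brief proofs
for the companion result on variance-weighted shrinkage (their Theorem 3), where
either a cap on the factor or a further condition is needed.

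Section \ref{sec:lit} discusses earlier work, and Section \ref{sec:setup} fixes
notation. The proofs are in Section \ref{sec:proofs}; the main theorem needs only
Sections \ref{sec:prelim} and \ref{sec:common}. We close in Section
\ref{sec:conc}.

\section{Related Literature}\label{sec:lit}

Shrinkage of an unbiased estimator toward a biased one was studied by
\citet{green1991}, whose estimator RBOB extend to unequal variances and weighted
loss. RBOB model their optimality proof on that of \citet{xie2012}. The strategy
of uniformly controlling a risk estimate also appears in \citet{li1986} and in
\citet{kneip1994}. Kneip treats general ordered linear smoothers and compares, as
we do, with the member of the family having the smallest realized loss.

A second approach runs through the identity of \citet{stein1981}. For Gaussian
noise with common variance $\sigma^2$, the James--Stein estimator is within
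$2\sigma^2$ of the best linear shrinker in risk \citep{donoho1995}.
\citet{tibshirani2019} give a short proof of the bound $4\sigma^2$ for the
special case of $\bskap_{1+}$ with equal variances, equal weights and target
zero. These constants are better than ours, but the competing factor is
nonrandom. \citet{fathi2022} extend Stein's approach beyond Gaussian noise. We
borrow this approach only for Theorem \ref{thm:weighted}(b).

The picture behind our main proof is due to \citet{stein1956,stein1962}: in high
dimensions, the truth, the observation and the shrinkage target nearly form a
right triangle. \citet{beran2010} discusses this geometry and its connection with
asymptotic optimality. Closest to our argument are \citet{brown2012}, who split
the noise in the same way as we do. They show that, at a typical observation, a
James--Stein rule lands on the foot of the perpendicular from the truth, and they
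use this as a heuristic. What we add is inequality \eqref{eq:key}, which bounds
the distance to that foot at every observation. We have not seen it elsewhere.

\section{Notation, Assumptions, and Set-Up}\label{sec:setup}

\subsection{Estimator Distributions}

Let $\bstau\in\real^K$ be the vector of stratum effects, with experimental
estimate $\htaur$ and observational estimate $\htauo$. We work in the model used
in RBOB's proofs. All parameters may vary with $K$.

\begin{assumption}[Sampling Model]
We have $\htaur\sim\dnorm(\bstau,\bsSig_r)$, where
$\bsSig_r=\diag(\sigma_{r1}^2,\dots,\sigma_{rK}^2)$ is known and positive
definite. The vector $\htauo$ is independent of $\htaur$, and its $k$th entry has
mean $\tau_k+\xi_k$ and variance $\sigma_{ok}^2$.
\end{assumption}

Write the two errors and their difference as
\[ \bse=\htaur-\bstau,\qquad \bsb=\htauo-\bstau,\qquad
   \bsDel=\htaur-\htauo=\bse-\bsb . \]
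We ignore the null event $\bsDel=\boldsymbol 0$.

\subsection{Loss Function and Moment Conditions}

Given weights $d_k>0$ summing to one, put $\bsD=\diag(d_1,\dots,d_K)/K$.
Throughout, lengths and orthogonality refer to the inner product
$\ip{\boldsymbol x}{\boldsymbol y}=\boldsymbol x^{\mathsf T}\bsD\boldsymbol y$.
An estimator $\bskap$ has loss $\loss(\bskap)=\|\bskap-\bstau\|^2$ and risk
$R(\bskap)=E\loss(\bskap)$. Define
\[ v_k=\frac{d_k\sigma_{rk}^2}{K},\qquad
   T=\sum_k v_k=\Tr(\bsSig_r\bsD),\qquad m=\max_k v_k . \]
Thus $T$ is the risk of $\htaur$, and $m$ is the largest contribution to it from
one stratum.

The conditions in RBOB's appendix can be grouped as
\begin{align}
\textstyle\sum_k d_k^2\sigma_{rk}^4&=O(K),\label{c1}\\
\textstyle\sum_k d_k^2\sigma_{rk}^2(\sigma_{ok}^2+\xi_k^2)&=O(K),\label{c2}\\
\textstyle\sum_k d_k^2\sigma_{rk}^6(\sigma_{rk}^2+\sigma_{ok}^2+\xi_k^2)&=O(K).
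\label{c3}
\end{align}
They assume \eqref{c1} and \eqref{c2} for a common factor, and \eqref{c1} and
\eqref{c3} for variance-weighted factors. Condition \eqref{c1} says that
$\sum_k v_k^2=O(1/K)$. It therefore gives $m=O(K^{-1/2})$ and, by
Cauchy--Schwarz, $T=O(1)$.

\section{Optimality of the Estimators}\label{sec:proofs}

\subsection{Preliminaries}\label{sec:prelim}

Split the experimental error as $\bse=\bsp+\bsq$, where $\bsp$ is its orthogonal
projection onto the span of $\bsb$. The only probabilistic facts we need are that
$\bsp$ is short and that $\|\bse\|$ is close to $\sqrt T$.

\begin{lemma}\label{lem:moments}
We have $E\|\bsp\|^2\le m$ and $E\big(\|\bse\|-\sqrt T\big)^2\le 2m$.
\end{lemma}
\begin{proof}
If $\bsb=\boldsymbol 0$ then $\bsp=\boldsymbol 0$. Otherwise put
$\bsu=\bsb/\|\bsb\|$. By independence,
\[ E\big(\|\bsp\|^2\mid\bsb\big)=E\big(\ip{\bse}{\bsu}^2\mid\bsb\big)
   =\sum_k v_k\frac{d_k}{K}u_k^2\le m . \]
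Next, $\|\bse\|^2$ has mean $T$ and variance $2\sum_k v_k^2\le 2mT$. The second
claim follows because
$\big|\|\bse\|-\sqrt T\big|\le\big|\|\bse\|^2-T\big|/\sqrt T$.
\end{proof}

\subsection{$\bskap_{1+}$, Common Shrinkage Factor}\label{sec:common}

The estimators with a common factor are the points
$\bskap(\lambda)=\htaur-\lambda\bsDel$ on the line through $\htaur$ and $\htauo$.
RBOB's estimator is
\[ \bskap_{1+}=\htauo+\Big(1-\frac{T}{\|\bsDel\|^2}\Big)_+\bsDel
   =\bskap\Big(\min\Big\{1,\frac{T}{\|\bsDel\|^2}\Big\}\Big). \]

\begin{theorem}[$\bskap_{1+}$ Risk]\label{thm:main}
For every $K$,
\[ R(\bskap_{1+})\le E\min_{\lambda\in\real}\loss(\bskap(\lambda))+34\,m . \]
In particular, under \eqref{c1} alone,
\[ \limsup_{K\to\infty}\Big(R(\bskap_{1+})
   -\inf_{\lambda}R(\bskap(\lambda))\Big)\le 0, \]
where the infimum is over all real factors, fixed or data-dependent.
\end{theorem}
\begin{proof}
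Let $\rho=\|\bsDel\|$ and $s=\min\{\rho,\sqrt T\}$, so that
$\bskap_{1+}=\bskap(s^2/\rho^2)$. Completing the square in
$\loss(\bskap(\lambda))=\|\bse-\lambda\bsDel\|^2$ gives
\[ \loss(\bskap_{1+})-\min_{\lambda\in\real}\loss(\bskap(\lambda))=X^2,
   \qquad X=\frac{\ip{\bse}{\bsDel}-s^2}{\rho}. \]
The decomposition $\bsDel=(\bsp-\bsb)+\bsq$ is orthogonal. Hence
$\|\bsq\|\le\rho$ and $\ip{\bse}{\bsDel}=\ip{\bsp}{\bsDel}+\|\bsq\|^2$, and so
\begin{align}
|X|&\le\|\bsp\|+\frac{\|\bsq\|+s}{\rho}\,\big|\|\bsq\|-s\big|\notag\\
   &\le\|\bsp\|+2\big|\|\bsq\|-\sqrt T\big|\notag\\
   &\le3\|\bsp\|+2\big|\|\bse\|-\sqrt T\big|.\label{eq:key}
\end{align}
The second line holds because $\|\bsq\|$ lies in $[0,\rho]$ and $s$ is the point
of that interval nearest to $\sqrt T$. The third is the triangle inequality. By
Lemma \ref{lem:moments},
\[ EX^2\le18\,E\|\bsp\|^2+8\,E\big(\|\bse\|-\sqrt T\big)^2\le34\,m . \]
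Finally, every factor incurs at least the minimum loss, however it is chosen, and
\eqref{c1} gives $m\to0$.
\end{proof}

The order $m$ is the correct one. Take $\htauo=\bstau+c\bsu$, where $\bsu$ is the
unit vector along a coordinate with $v_k=m$. As $c\to\infty$ we have
$X\to-\ip{\bse}{\bsu}$, so $\liminf EX^2\ge m$ by Fatou's lemma. The supremum of
$EX^2$ over distributions of $\htauo$ therefore lies between $m$ and $34m$.

The bound also remains informative when $T$ itself tends to zero. As a fraction
of the risk of $\htaur$, the excess is at most $34m/T$, which is $O(1/K)$ when
the $v_k$ are of comparable size.

\subsection{$\bskap_2$, Variance-Weighted Shrinkage Factors}

For a fixed matrix $\bsA=\diag(a_1,\dots,a_K)$ with $a_k>0$, put
\[ \bsh=\bsA\bsDel,\qquad Q=\|\bsh\|^2,\qquad
   T_A=\sum_k v_ka_k,\qquad m_A=\max_k v_ka_k, \]
and consider the estimators $\bskap_A(\lambda)=\htaur-\lambda\bsh$. RBOB's
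$\bskap_2$ is $\bskap_A(T_A/Q)$ with $\bsA=\bsSig_r$. Their appendix controls the
loss for $\lambda\in[0,1]$, but $T_A/Q$ may exceed one. We treat the capped and
uncapped factors in turn.

\begin{theorem}[$\bskap_2$ Risk]\label{thm:weighted}
\leavevmode
\begin{enumerate}
\item[(a)] For $\hat\lambda=\min\{1,T_A/Q\}$,
\begin{align*}
R(\bskap_A(\hat\lambda))&\le E\min_{0\le\lambda\le1}\loss(\bskap_A(\lambda))\\
&\quad+\frac2K\Big(\sum_k d_k^2a_k^2\sigma_{rk}^2
 (2\sigma_{rk}^2+\sigma_{ok}^2+\xi_k^2)\Big)^{1/2}.
\end{align*}
\item[(b)] If $4m_A\le T_A$, then for every fixed $\lambda\in\real$,
\[ R(\bskap_A(T_A/Q))\le R(\bskap_A(\lambda))+4\sqrt{mT}. \]
\end{enumerate}
For $\bsA=\bsSig_r$, the remainder in (a) tends to zero under \eqref{c3}, and the
remainder in (b) tends to zero under \eqref{c1}.
\end{theorem}
\begin{proof}
(a) With $M=\ip{\bse}{\bsh}-T_A$,
\begin{equation}\label{eq:expand}
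\loss(\bskap_A(\lambda))=\|\bse\|^2+(\lambda^2Q-2\lambda T_A)-2\lambda M .
\end{equation}
The factor $\hat\lambda$ minimizes the term in parentheses over $[0,1]$, so its
loss is within $2|M|$ of the smallest loss on that interval. Now
$M=K^{-1}\sum_k d_ka_k(e_k^2-\sigma_{rk}^2-e_kb_k)$, and given $\bsb$ the summands
are independent with mean zero. Thus
\[ (E|M|)^2\le EM^2=\frac1{K^2}\sum_k d_k^2a_k^2
   \big(2\sigma_{rk}^4+\sigma_{rk}^2\,Eb_k^2\big), \]
where $Eb_k^2=\sigma_{ok}^2+\xi_k^2$.

(b) The hypothesis forces $K\ge4$. Since $\bsh$ has a bounded density on
$\real^K$, it follows that $E(1/Q)<\infty$. We use Lemma 1 of \citet{stein1981}:
if $Z\sim\dnorm(0,\sigma^2)$ and $f$ is continuously differentiable with
$E|f'(Z)|<\infty$, then $E(Zf(Z))=\sigma^2Ef'(Z)$. Apply it to $h_k/Q$ as a
function of $e_k$, conditionally on $\bsb$ and the other entries of $\bse$. This
function is almost surely smooth, with derivative at most $a_k/Q$ in absolute
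value. Summing over $k$,
\[ E\frac{\ip{\bse}{\bsh}}{Q}
   =\sum_k v_ka_k\,E\Big(\frac1Q-\frac{2d_kh_k^2}{KQ^2}\Big)
   \ge(T_A-2m_A)\,E\frac1Q . \]
Expanding the loss and then using Jensen's inequality,
\[ R(\bskap_A(T_A/Q))\le T-T_A(T_A-4m_A)\,E\frac1Q
   \le T-\frac{T_A^2}{EQ}+\frac{4m_AT_A}{EQ}. \]
By \eqref{eq:expand}, a fixed $\lambda$ has risk
$T+\lambda^2EQ-2\lambda T_A\ge T-T_A^2/EQ$. To finish, put $S=\sum_k v_ka_k^2$.
Then $EQ\ge S$, $m_A^2\le mS$ and $T_A^2\le TS$, so $m_AT_A/EQ\le\sqrt{mT}$.
\end{proof}

Part (a) is the standard comparison used by \citet{xie2012} and RBOB, shortened
by noting that the error term in \eqref{eq:expand} is linear in $\lambda$. With
$\bsA=\ident_K$ it also recovers RBOB's result for $\bskap_{1+}$, but unlike
Theorem \ref{thm:main} it needs \eqref{c2} and confines the competitor to
$[0,1]$.

For $\bskap_2$, the hypothesis in (b) reads
$4\max_k d_k\sigma_{rk}^4\le\sum_k d_k\sigma_{rk}^4$. It is not among the
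conditions in RBOB's appendix, but those conditions do not suffice by themselves.
To see this, let $d_k=1/K$, $\htauo\sim\dnorm(\bstau,\ident_K)$, $\sigma_{r1}=1$,
and $\sigma_{rk}=\varepsilon\le1$ for $k\ge2$. Conditions
\eqref{c1}--\eqref{c3} hold, and $\lambda=0$ has risk $T\le1/K$. Write
$e_k=\sigma_{rk}Z_k$ with the $Z_k$ standard normal, and let $\varepsilon\to0$ at
fixed $K$. The first entry of $\bskap_2-\bstau$ tends almost surely to
$e_1-1/\Delta_1$, which has infinite second moment. By Fatou's lemma, for each
$K$ some $\varepsilon>0$ gives $R(\bskap_2)\ge1$.

\subsection{Practical Considerations}

\subsubsection{Variance Estimation}

Inequality \eqref{eq:key} is deterministic, and it holds with any nonnegative
number in place of $T$. Suppose $\bskap_{1+}$ is computed from an estimate
$\hat T\ge0$, which may depend on the same data. By Minkowski's inequality,
\[ (EX^2)^{1/2}\le\sqrt{34m}
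   +2\Big(E\big(\hat T^{1/2}-T^{1/2}\big)^2\Big)^{1/2}. \]

\subsubsection{Departures from Normality}

In a real trial $\htaur$ is only approximately normal. The proof of Theorem
\ref{thm:main} uses normality just once, for the variance of $\|\bse\|^2$. If the
$e_k$ are merely independent, with mean zero, variance $\sigma_{rk}^2$ and
$\operatorname{Var}(e_k^2)\le\gamma\sigma_{rk}^4$, the same proof gives the
constant $18+8\gamma$ in place of $34$.

\section{Conclusion}\label{sec:conc}

If the experimental error had length exactly $\sqrt T$ and were orthogonal to the
observational error, $\bskap_{1+}$ would be the best point on the line through
the two estimates. Inequality \eqref{eq:key} bounds the cost of departing from
this configuration, and Lemma \ref{lem:moments} shows that the departure is small
whatever the observational bias. Together they prove RBOB's main theorem, with a
finite-sample remainder of the correct order.

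For variance-weighted shrinkage our conclusions are narrower. The capped
estimator is compared with data-dependent factors in $[0,1]$, and the uncapped
one with fixed real factors. We have not proved an analogue of Theorem
\ref{thm:main} comparing $\bskap_2$ with all data-dependent real factors.

\end{document}
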